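# Perpetual Rotation in Dynamic Choice Over Menus

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker rents subsets of $n$ tools over time. Exactly one tool is good, and it reveals itself through Poisson arrivals while rented. Tools may differ in arrival rates, costs and prizes, subject to a bound on costs that rules out quitting. We show that, under optimal play, the belief held in the absence of news converges if and only if all tools other than the slowest ones carry the same prize. Otherwise the belief keeps moving at a speed bounded away from zero, and no optimal strategy is eventually constant. With unit rewards and a common cost, three distinct arrival rates are enough for this. In the nonconvergent case with three tools, some optimal strategy approaches a limit cycle. We also allow arbitrary correlation among tools when the first arrival ends the problem. A common prize then always gives convergence. But for almost all rates and prizes, a limit belief at which renting is still profitable puts weight on at most two states.

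**Keywords:** Multi-armed bandits, experimentation, correlated arms, optimal cycles

**JEL Classification Numbers:** C61, D83, D90

## 1 Introduction

Imagine an angler who has just taken a house by a lake. The fish there respond to exactly one of three baits, and she does not know which. Each bait has a daily price, and she may set lines with as many of them as she likes. Even the right bait draws bites only now and then, so a quiet day is weak evidence against the baits she used. The first bite settles the matter. Until it comes, how should she vary her choice?

A consulting firm entering a new market faces the same question. It can retain any of several specialists, and only one of them has the skills that the market wants. One expects the manager to start with the most promising candidates and to bring in others as her doubts grow. One also expects her to reach a fixed staffing plan, perhaps with part-time positions, that she keeps until a client arrives.

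Both are instances of the menu problem of Francetich (2014), a bandit problem whose arms are subsets of tools and are therefore dependent. He solves it for two identical tools, and the solution is the expected one: rent the favorite until a cutoff belief is reached, and then rent both. He points to the dimension of the belief as the obstacle to adding tools, and Francetich and Kreps (2014) study heuristics instead.

This paper determines when optimal choice settles down, for any number of heterogeneous tools. The only restriction is a bound on costs that extends Francetich's. Call a tool *fast* if its arrival rate is not the lowest, and call the value of discovering that it is good its *prize*. The no-news belief converges if and only if all fast tools have the same prize (Theorem 1). This always holds with two tools and generically fails with three or more. When it fails, the decision maker keeps revising her menu for as long as no news arrives, although the state is fixed and she may use any tool part time. With three tools, an optimal belief path then approaches a limit cycle (Theorem 2).

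The reason is a conflict between two margins. To hold her belief still, the decision maker must rent every fast tool part time, so she must be indifferent about each. A tool with a larger prize must then have a lower chance of success per dollar. But if two tools will both be tried, it is cheaper to try first the one with the higher chance of success per dollar, because a success saves the rent on the other. Staggering the two tools therefore beats using them side by side.

The same conflict operates under arbitrary correlation, when the first arrival ends the problem. Beliefs always converge if the prize is the same in every state. For generic rates and prizes, they cannot converge to a belief that keeps three or more states in play and at which renting is profitable (Theorem 3).

The closest earlier results concern two risky arms. Klein and Rady (2011) solve the planner's problem for negatively correlated bandits, and Francetich (2018) reinterprets it as a menu problem. As in Keller, Rady and Cripps (2005), the solution has finitely many phases. Ross (1969) studies undiscounted search of one box at a time, and finds a simple rule when rewards are equal but only a partial one when they differ. Cycles are known to arise from indivisible looks (Matula, 1964), from misspecification (Nyarko, 1991; Fudenberg, Romanyuk and Strack, 2017), and from a changing state (Barilla, 2025). None of these features is present here.

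Several of the techniques are classical. Treating a Poisson bandit as a deterministic control problem between arrivals goes back at least to Presman and Sonin (1990). Lemma 2 is an instance of the second-order condition of Goh (1966), and improving on a steady state by oscillation is the subject of optimal periodic control (Colonius, 1988). Theorem 2 adapts the Poincaré–Bendixson argument, which Colonius and Sieveking (1989) bring to discounted control. Theorem 3(a) uses relative entropy as a potential, as do Freund and Schapire (1999).

Section 2 sets up the model, and Section 3 derives the optimality conditions. Section 4 treats the case of one good tool, and Section 5 general correlation. Section 6 concludes. Proofs are in the appendix.

## 2 Framework

A decision maker (DM) has access to tools $X=\{1,\dots,n\}$. She divides each instant among the subsets of $X$. Let $u_i$ be the share of time spent on menus that contain tool $i$. Every $u\in[0,1]^n$ is feasible, and it entails the rental bill $c\cdot u$, where $c_i>0$. She discounts at rate $\delta>0$.

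The state $\omega$ lies in a finite set $\Omega$ and is fixed and unobserved. In state $\omega$, arrivals occur at rate $\Lambda_\omega\cdot u=\sum_i\Lambda_{\omega i}u_i$, where $\Lambda_{\omega i}\ge0$. The first arrival is worth a *prize* $V_\omega>0$, which includes all later payoffs. A *strategy* is a measurable map $u:[0,\infty)\to[0,1]^n$, followed until the first arrival.

In the **basic model**, exactly one tool is good: $\Omega=X$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with $\lambda_i>0$. Each arrival on tool $i$ pays $h_i>c_i/\lambda_i$. After the first one, the DM rents that tool alone forever, so
$$V_i=h_i+\frac{\lambda_ih_i-c_i}{\delta}.$$
In the basic model we always impose the following profitability condition.

**Condition (P).** $\theta:=\sum_i c_i/\lambda_i<\min_iV_i$.

With unit rewards, (P) holds whenever $\theta<1$. For two identical tools, $\theta<1$ is the assumption of Francetich (2014).

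The prior has full support in all theorems and propositions. Lemmas 1, 2 and A1(a)–(b) allow any prior.

## 3 Bayesian Updating and the Bellman Equation

Given a strategy, let $x(t)=\int_0^tu(s)\,ds$ and $C(t)=c\cdot u(t)$, and let $u^t=u(t+\cdot)$ be the continuation strategy. If nothing has arrived by date $t$, the belief is $\pi(t)=q(t)/D(t)$, where
$$q_\omega(t)=\pi_\omega(0)e^{-\delta t-\Lambda_\omega\cdot x(t)},\qquad D(t)=\sum_\omega q_\omega(t).$$
From now on, "the belief" means this no-news belief.

Write $\rho_\omega=\delta V_\omega$. Because $\int_0^\infty e^{-\delta t-\Lambda_\omega\cdot x}(\delta+\Lambda_\omega\cdot u)\,dt=1$, the payoff in state $\omega$ is $V_\omega-\ell_\omega(u)$, where
$$\ell_\omega(u)=\int_0^\infty e^{-\delta t-\Lambda_\omega\cdot x(t)}\big(\rho_\omega+C(t)\big)\,dt. \tag{1}$$
This *loss* is the forgone interest on the prize plus the rent. For a belief $p$, define the *stakes*, the minimal loss and the average value by
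$$R(p)=\sum_\omega p_\omega\rho_\omega,\qquad L(p)=\min_u\sum_\omega p_\omega\ell_\omega(u),\qquad w(p)=R(p)-\delta L(p).$$

An arrival eliminates the remaining loss. The net return to renting tool $i$ at date $t$ is therefore
$$\phi_i(t)=\sum_\omega\pi_\omega(t)\Lambda_{\omega i}\,\ell_\omega(u^t)-c_i. \tag{2}$$
The next lemma gives the Bellman equation in a form that does not require $w$ to be differentiable.

**Lemma 1.** *Along an optimal strategy, for almost every $t$, $u_i(t)=1$ if $\phi_i(t)>0$ and $u_i(t)=0$ if $\phi_i(t)<0$. For every $t$,*
$$w(\pi(t))=\max_{v\in[0,1]^n}v\cdot\phi(t)=\sum_i\phi_i(t)^+. \tag{3}$$

In the basic model, $w>0$ at every belief. Indeed, if renting nothing were optimal at $p$, Lemma 1 would give $p_i\le c_i/(\lambda_iV_i)$ for all $i$, and summing would contradict (P). By (3), some tool is therefore rented full time at almost every date.

The two margins described in the introduction are the following.

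**Lemma 2.** *Suppose that the constant strategy $v$ is optimal at $p$, and that $\Lambda_\omega\cdot v=\gamma$ for all $\omega$ in the support of $p$. Let $F=\{i:0<v_i<1\}$. Then, for all $i,j\in F$,*
$$\sum_\omega p_\omega\Lambda_{\omega i}(\rho_\omega+c\cdot v)=(\delta+\gamma)c_i, \tag{4}$$
$$\frac1{c_i}\sum_\omega p_\omega\Lambda_{\omega i}=\frac1{c_j}\sum_\omega p_\omega\Lambda_{\omega j}. \tag{5}$$

Equation (4) is indifference about how much to rent. Equation (5) is indifference about order. If (4) holds and (5) fails, a cycle of length of order $\varepsilon$ gains an amount of order $\varepsilon$ from better ordering. It loses only $O(\varepsilon^2)$ from moving the belief.

## 4 Optimal Strategies

This section concerns the basic model. Let $\lambda=\min_i\lambda_i$. Tool $i$ is *slow* if $\lambda_i=\lambda$, and *fast* otherwise. Since
$$\frac{d}{dt}\log\frac{\pi_i}{\pi_j}=\lambda_ju_j-\lambda_iu_i,$$
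a full-support belief stays still only if $\lambda_iu_i$ is the same for all tools. Some tool must be rented full time, so the only candidate for a final phase is
$$\bar u_i=\lambda/\lambda_i,\qquad\text{with bill }\bar C=\lambda\theta.$$

**Theorem 1.** *Consider the basic model under (P), any full-support prior, and any optimal strategy.*

*(a) Suppose that all fast tools, if there are any, have the same prize $V$. Then the belief converges, and $x(t+s)-x(t)\to s\bar u$ as $t\to\infty$, for every $s>0$. Each slow tool is idle for a finite total time. For each fast tool,*
$$\lim_{t\to\infty}\pi_i(t)=\frac{c_i}{\lambda_i}\,\frac{\delta+\lambda}{\delta V+\bar C}. \tag{6}$$

*(b) Suppose that two fast tools have different prizes. Then the belief does not converge, and the strategy is not eventually constant. There are $\kappa,\tau>0$, independent of the prior and the strategy, such that on every interval of length $\tau$ some log-odds ratio $\log(\pi_i/\pi_j)$ rises throughout at rate at least $\kappa$. At almost every date, either some tool is unused or some fast tool is rented full time.*

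With two tools, unit rewards and a common cost $c$, letting $\lambda_2\downarrow\lambda_1$ in (6) gives Francetich's cutoff $\frac{c}{\lambda}\frac{\lambda+\delta}{\lambda+\delta+c}$. With unit rewards and a common cost, the prize is strictly increasing in the arrival rate, which gives the following criterion.

**Corollary 1.** *Suppose that $h_i=1$ and $c_i=c$ for all $i$, and that $\sum_ic/\lambda_i<1$. Optimal beliefs converge if and only if the arrival rates take at most two distinct values.*

For example, with rates $(1,2,3)$ and $c=1/2$, they fail to converge at every discount rate.

Call case (b) the *rotating case*. With three tools we can say what replaces the final phase.

**Theorem 2.** *In the rotating case with $n=3$, every full-support prior admits an optimal strategy whose belief approaches a limit cycle. That is, the limit points of the belief form a nonconstant closed curve, which is the belief path of a periodic optimal strategy.*

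For any $n$, the rental bill fluctuates persistently, and it tends to be high when the stakes are high.

**Proposition 1.** *In the rotating case, there is $\eta>0$ such that every optimal strategy satisfies*
$$\limsup_{T\to\infty}\frac1T\int_0^T\frac{C(t)-C_T}{R(\pi(t))+C_T}\,dt\le-\eta,\qquad\text{where } C_T=\frac1T\int_0^TC(t)\,dt.$$

The average on the left is the covariance over $[0,T]$ between the bill and a decreasing function of the stakes.

An arrival eventually ends the rotation, so one may ask whether rotation is seen only after an improbably long wait. The next result shows that it can be arbitrarily rapid from the start.

**Proposition 2.** *Fix a model in case (a) with one slow tool and at least two fast tools, and let $\pi^*$ be its limit belief. Take a sequence of models in the rotating case whose parameters converge to it, and let $u^k$ be optimal at $\pi^*$ in the $k$th model. For every $T>0$, the total variation of $u^k$ on $[0,T]$ tends to infinity.*

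For small $T$, there is no arrival before $T$ with probability close to one.

## 5 Correlated Tools

We now let $\Omega$ and $\Lambda$ be arbitrary. Several tools may work in the same state, and the first arrival ends the problem.

**Theorem 3.** *Fix $\Omega$, $n$, $c$ and $\delta$, and consider optimal strategies from full-support priors.*

*(a) If the prize is the same in all states, then for every $\Lambda$ the belief converges to a minimizer of $w$.*

*(b) For Lebesgue-almost every $\Lambda$, the following holds for almost every prize vector. If the belief converges to $p$ and $w(p)>0$, then $p$ puts weight on at most two states.*

Generically, then, a long run without news has three possible outcomes. The value of renting vanishes, all but one or two states are ruled out in the limit, or the belief never settles.

The third outcome occurs on an open set of rates. It also survives *inconclusive news*, as in Keller and Rady (2010). In that version of the model, every arrival on tool $i$ pays $h_i$, and the DM observes the tool, updates her belief and continues.

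**Proposition 3.** *Fix a basic model in the rotating case. For every nonnegative $\Lambda$ sufficiently close to $\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, no optimal strategy has a convergent no-news belief. This holds whether the first arrival ends the problem with prize $V_\omega$ or news is inconclusive.*

## 6 Conclusion

With two tools, optimal choice over menus settles down. With three or more tools, one of them good, and costs satisfying (P), it does so only when the fast tools have equal prizes. The difficulty of adding tools thus goes beyond the dimension of the belief. The usual method guesses a final phase and works backward from it, and generically there is no final phase.

We have not obtained the cycle in closed form or shown that it is unique. With four or more tools, we do not know whether optimal paths must approach a cycle.

## A Proofs

We write $u^k\to u$ if $x^k\to x$ locally uniformly. This is weak* convergence, and it makes the set of strategies compact.

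By (1), all losses lie between two positive constants $\underline\ell$ and $\bar\ell$. The derivative of $\ell_\omega(u^t)$ is $(\delta+\Lambda_\omega\cdot u)\ell_\omega(u^t)-\rho_\omega-C$. Hence $\pi(t)$, $\ell_\omega(u^t)$ and $\phi(t)$ are Lipschitz in $t$, with constants that depend only on the parameters.

The expected payoff can be written as
$$\int_0^\infty u(t)\cdot g(q(t))\,dt,\qquad g_i(q)=\sum_\omega q_\omega(\Lambda_{\omega i}V_\omega-c_i).$$
The first lemma uses only that $g$ is homogeneous of degree one in $q$ and jointly continuous in $q$ and the parameters. Call $(p,v)$ a *rest point* if the constant strategy $v$ is optimal at $p$ and every state in the support of $p$ minimizes $\Lambda_\omega\cdot v$ over $\Omega$.

**Lemma A1.**

*(a) The payoff is jointly continuous in the strategy, the prior and the parameters. Hence optimal strategies exist, the value is continuous, and limits of optimal strategies are optimal.*

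*(b) If $u$ is optimal, then $u^t$ is optimal at $\pi(t)$, and it may be replaced by any strategy optimal there. If $\pi(a)=\pi(b)$ with $a<b$, it is optimal to follow $u$ until $a$ and then repeat $u|_{[a,b)}$ forever.*

*(c) If an optimal belief path from a full-support prior converges to $p$, there is a rest point $(p,v)$.*

*Proof.* (a) Along a convergent sequence, the functions $t\mapsto g(q(t))$ converge in $L^1$ by dominated convergence, and the strategies converge weak*.

(b) The payoff equals the payoff on $[0,t]$ plus $D(t)$ times the payoff of $u^t$ at $\pi(t)$. For the last claim, replace $u^b$ by $u^a$, iterate, and apply (a).

(c) Let $Q$ be the set of $v\in[0,1]^n$ for which $\Lambda_\omega\cdot v$ takes a common value $\gamma(v)$ on the support of $p$. Let $W$ be the maximal payoff at $p$. A constant $v\in Q$ pays $v\cdot g(p)/(\delta+\gamma(v))$. So the affine function
$$f(v)=(\delta+\gamma(v))W-v\cdot g(p)$$
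is nonnegative on $Q$. Its zero set $Q^*$ is compact and convex, and consists of optimal constant strategies.

Let $\hat u$ be a limit of $u^{t_k}$, where $t_k\to\infty$. It is optimal at $p$ and keeps the belief at $p$, so $\hat u(t)\in Q$ almost everywhere. Its payoff is $W-\int_0^\infty \hat D(t)f(\hat u(t))\,dt$, so $\hat u(t)\in Q^*$ almost everywhere. It follows that the distance from $x(t+1)-x(t)$ to $Q^*$ tends to zero. By convexity, any limit point $v$ of $x(T)/T$ lies in $Q^*$.

Finally, let $\omega'$ be in the support of $p$. For any $\omega$, the ratio $\pi_\omega/\pi_{\omega'}$ is bounded, so $(\Lambda_\omega-\Lambda_{\omega'})\cdot x(T)$ is bounded below. Hence $\Lambda_\omega\cdot v\ge\Lambda_{\omega'}\cdot v$. □

*Proof of Lemma 1.* Let
$$m_\omega(t)=q_\omega(t)\ell_\omega(u^t)=\int_t^\infty q_\omega(\rho_\omega+C)\,ds,$$
so that $D\phi_i=\sum_\omega\Lambda_{\omega i}m_\omega-c_iD$. For any strategy $u'$, the derivative at $\varepsilon=0$ of the expected loss of $u+\varepsilon(u'-u)$ is
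$$\int_0^\infty\sum_\omega q_\omega\big[c\cdot(u'-u)-(\rho_\omega+C)\Lambda_\omega\cdot(x'-x)\big]dt=-\int_0^\infty D\,\phi\cdot(u'-u)\,dt,$$
by Fubini's theorem. It must be nonnegative for every $u'$, which gives the first claim.

Almost everywhere on its zero set, $D\phi_i$ has derivative zero. Thus, almost everywhere,
$$\frac d{dt}\sum_i(D\phi_i)^+=\sum_iu_i\frac d{dt}(D\phi_i)=\sum_\omega q_\omega(\delta C-\rho_\omega\Lambda_\omega\cdot u).$$
By Lemma A1(b), $Dw=\sum_\omega(\rho_\omega q_\omega-\delta m_\omega)$, which has the same derivative. Both functions vanish at infinity, so they coincide. □

Since $DL=\sum_\omega m_\omega$ along an optimal strategy, we also have
$$\frac d{dt}(DL)=-D(R+C). \tag{7}$$

*Proof of Lemma 2.* The belief stays at $p$, and $\ell_\omega(v)=(\rho_\omega+c\cdot v)/(\delta+\gamma)$ on its support. So (4) says that $\phi_i=0$, which follows from Lemma 1.

For (5), take $i\ne j$ in $F$. Put $\mu=\delta+\gamma$ and $a=\sum_\omega p_\omega\Lambda_\omega$. Consider $x(t)=tv+\xi(t)$, where
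$$\xi_i(t)=\alpha\varepsilon\sin(t/\varepsilon),\qquad\xi_j(t)=\beta\varepsilon\big(1-\cos(t/\varepsilon)\big),$$
and the other coordinates of $\xi$ vanish. For small fixed $|\alpha|$ and $|\beta|$, this is feasible for every $\varepsilon>0$. Since $e^{-\Lambda_\omega\cdot\xi}=1-\Lambda_\omega\cdot\xi+O(\varepsilon^2)$, the expected loss changes by
$$\int_0^\infty e^{-\mu t}\Big[c\cdot\dot\xi-\sum_\omega p_\omega(\rho_\omega+c\cdot v)\Lambda_\omega\cdot\xi-(a\cdot\xi)(c\cdot\dot\xi)\Big]dt+O(\varepsilon^2).$$

By (4), the first two terms in brackets equal $c\cdot\dot\xi-\mu\,c\cdot\xi$. They contribute zero because $\xi(0)=0$. The product $(a\cdot\xi)(c\cdot\dot\xi)$ is $\varepsilon$ times a periodic function of $t/\varepsilon$ with mean $\alpha\beta(a_ic_j-a_jc_i)/2$. The mean-zero part contributes $O(\varepsilon^2)$, by integration by parts. The change in loss is therefore
$$-\frac{\varepsilon\alpha\beta}{2\mu}(a_ic_j-a_jc_i)+O(\varepsilon^2).$$
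As $\alpha\beta$ may have either sign, optimality requires $a_ic_j=a_jc_i$. □

**Lemma A2.** *In the basic model, an optimal belief path from a full-support prior stays bounded away from the boundary of the simplex. Hence $\lambda_ix_i(t)-\lambda_jx_j(t)$ is bounded for all $i,j$.*

*Proof.* While $\pi_i<c_i/(\lambda_i\bar\ell)$, we have $\phi_i<0$, so $u_i=0$ and $\pi_i$ does not fall. Thus $\pi_i(t)\ge\min\{\pi_i(0),c_i/(\lambda_i\bar\ell)\}$. □

*Proof of Theorem 1.* The loss of $\bar u$ at $p$ is $(R(p)+\bar C)/(\delta+\lambda)$. So the continuous function
$$G(p)=R(p)+\bar C-(\delta+\lambda)L(p)$$
is nonnegative, and it vanishes exactly where $\bar u$ is optimal. The part-time tools under $\bar u$ are the fast tools. By (4),
$$G(p)=0\quad\Longrightarrow\quad\frac{\lambda_ip_i}{c_i}=\frac{\delta+\lambda}{\rho_i+\bar C}\ \text{ for every fast } i. \tag{8}$$

*Part (a).* We construct a function of the belief that decreases along the path. Let $Z$ be the set of slow tools, and let $\rho_0=\min_i\rho_i$. Put $\rho=\delta V$, or $\rho=\rho_0$ if there are no fast tools. Define
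$$\pi_Z=\sum_{j\in Z}\pi_j,\qquad\sigma=\sum_{j\in Z}\frac{\pi_j}{\pi_Z}(1-u_j)\in[0,1],\qquad B=\rho+\bar C,\qquad Y=B-G.$$

Since $\rho_i=\rho$ for fast tools,
$$DY=(\delta+\lambda)DL+\sum_{j\in Z}(\rho-\rho_j)q_j.$$
Using (7) and $\dot q_j=-(\delta+\lambda u_j)q_j$ for $j\in Z$, we get
$$\frac d{dt}(DY)=-D\Big[(\delta+\lambda)(\rho+C)-\lambda\sum_{j\in Z}(\rho-\rho_j)\pi_j(1-u_j)\Big]\le-DN,$$
where
$$N:=(\delta+\lambda)(\rho+C)-\lambda(\rho-\rho_0)\sigma\ge\delta\rho.$$
Because $DY\to0$, integrating from $t$ to infinity gives $Y\ge\delta\rho/(\delta+\max_i\lambda_i)>0$. Therefore
$$\frac d{dt}\log(DY)\le-\frac N{B-G}\le-\frac NB-\frac{\delta\rho\,G}{B^2}.$$

Now set
$$\Psi(\pi)=\log\frac{Y}{\pi_Z}-\frac{\delta+\lambda}{B}\sum_{i\in X}\frac{c_i}{\lambda_i}\log\frac{\pi_i}{\pi_Z}.$$
We have $\frac d{dt}\log(D\pi_Z)=-\delta-\lambda(1-\sigma)$ and $\frac d{dt}\log(\pi_i/\pi_Z)=\lambda(1-\sigma)-\lambda_iu_i$. Hence
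$$\begin{aligned}\frac{d\Psi}{dt}&\le-\frac NB-\frac{\delta\rho\,G}{B^2}+\delta+\lambda(1-\sigma)+\frac{\delta+\lambda}B\big[C-\bar C(1-\sigma)\big]\\&=-\frac{\lambda\rho_0-\delta\bar C}{B}\,\sigma-\frac{\delta\rho}{B^2}\,G.\end{aligned}\tag{9}$$
By (P), $\lambda\rho_0-\delta\bar C=\lambda\delta(\min_iV_i-\theta)>0$. By Lemma A2 and the bounds on $Y$, the function $\Psi$ is bounded along the path. So $\sigma$ and $G$ are both integrable over $[0,\infty)$.

Integrability of $\sigma$, together with Lemma A2, shows that each slow tool is idle for a finite total time. The odds between slow tools therefore converge. The function $G(\pi(t))$ is Lipschitz and integrable, so it tends to zero. By (8), every limit point of the belief has its fast coordinates given by (6). Hence the belief converges.

The limit has full support, so every difference $\lambda_ix_i-\lambda_jx_j$ converges. Taking $j$ slow gives $x_i(t+s)-x_i(t)\to s\lambda/\lambda_i$.

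*Part (b).* If $G(p)=0$, then (5) and (8) force all fast tools to have the same prize. So $G>0$ on the closed simplex. As $w>0$ too, there is $\zeta>0$ with $\min\{G,w\}\ge n\zeta$ everywhere.

By (2), $\bar u\cdot\phi=\lambda L-\bar C$. With (3), this gives
$$G(\pi(t))=\sum_i\big(\phi_i(t)^+-\bar u_i\phi_i(t)\big).$$
At each date $t$, some summand is at least $\zeta$. By (3), also $\phi_j(t)\ge\zeta$ for some $j$. So one of two alternatives holds:

1. $\phi_i(t)\le-\zeta$ and $\phi_j(t)\ge\zeta$ for some $i,j$.
2. $\phi_i(t)\ge\zeta$ for some fast $i$.

Since $\phi$ is uniformly Lipschitz, these signs persist on $[t,t+\tau]$ for a fixed $\tau>0$. In the first case, $u_i=0$ and $u_j=1$ there, so $\log(\pi_i/\pi_j)$ rises at rate $\lambda_j\ge\lambda$. In the second case, $u_i=1$, so for any slow $k$ the ratio $\log(\pi_k/\pi_i)$ rises at rate at least $\lambda_i-\lambda$. We may take
$$\kappa=\min\Big\{\lambda,\ \min_{i\text{ fast}}(\lambda_i-\lambda)\Big\}.$$

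By Lemma A2, convergence of the belief would imply convergence of all log-odds, which is impossible. An eventually constant strategy would make the log-odds eventually affine and bounded, hence constant, which is also impossible. □

*Proof of Theorem 2.* Label the tools so that tool 1 is slow and tools 2 and 3 are fast. Take any optimal strategy $u$. If its belief path visits a point twice, Lemma A1(b) gives an optimal strategy with an eventually periodic belief, which is nonconstant by Theorem 1(b). So assume that the path is injective. Let $K$ be its set of limit points, a compact set of full-support beliefs.

*Step 1: At each $p\in K$, all optimal strategies have the same loss vector.* On any interval of length $T$, the increments of $x$ sum to at least $T$. By Lemma A2, the differences $\lambda_i\Delta x_i-\lambda_j\Delta x_j$ are bounded independently of the interval. Since $\Delta x_1\le T$ and $\lambda_2,\lambda_3>\lambda_1$, we can fix $T$ so large that $1\le\Delta x_i\le T-1$ for $i=2,3$ on every such interval. Passing to a limit of continuation strategies, we obtain an optimal strategy $\hat u$ that starts from a point of $K$, reaches $p$ at date $T$, and satisfies $0<\hat x_i(T)<T$ for $i=2,3$.

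Let $u'$ and $u''$ be optimal at $p$. Appending either to $\hat u|_{[0,T)}$ gives an optimal strategy. On $[0,T]$, the corresponding net returns satisfy
$$\hat D(t)\big(\phi_i'(t)-\phi_i''(t)\big)=\lambda_i\hat q_i(T)\big(\ell_i(u')-\ell_i(u'')\big).$$
Suppose that this is positive for some $i\in\{2,3\}$. Then the relatively open sets $\{\phi_i'>0\}$ and $\{\phi_i''<0\}$ cover $[0,T]$. They are disjoint, because $\hat u_i=1$ almost everywhere on the first and $\hat u_i=0$ almost everywhere on the second. So one of them is all of $[0,T]$, contradicting $0<\hat x_i(T)<T$. By symmetry, $\ell_i(u')=\ell_i(u'')$ for $i=2,3$. Equality of expected losses gives the same for $i=1$.

*Step 2: A transversal through each $p\in K$.* By Step 1 and Lemma A1(a), optimal strategies at beliefs near $p$ have loss vectors near the one at $p$. Hence the strict signs in whichever alternative of the preceding proof holds at $p$ also hold whenever any optimal path is in some neighborhood $U$ of $p$. So one fixed log-odds ratio $z$ rises at rate at least $\kappa$ along all optimal paths in $U$.

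Use the planar coordinates $(\log(\pi_2/\pi_1),\log(\pi_3/\pi_1))$, in which $z$ is linear. Let $\Sigma\subset U$ be a closed segment centered at $p$ on which $z$ is constant. Optimal paths cross $\Sigma$ in one direction only. Their speed is bounded, which has two consequences:

- Successive crossings are separated by a fixed positive time.
- A path that, at a date $t\ge1$, is within a small distance $d$ of an interior point of $\Sigma$ crosses $\Sigma$ within $O(d)$ in both time and space.

*Step 3: Successive loops.* Let $t_1<t_2<\cdots$ be the positive dates at which $\pi$ crosses $\Sigma$. There are infinitely many, since $p\in K$. Let $A_k=\pi([t_k,t_{k+1}])$, and let $I_k\subset\Sigma$ be the segment joining its endpoints. Then $J_k=A_k\cup I_k$ is a Jordan curve.

Just after $t_{k+1}$, the path lies in the component of the complement of $J_k$ that borders $I_k$ on the side of higher $z$. It cannot leave this component, since it cannot meet $A_k$ and can reach $I_k$ only from the side of lower $z$. Likewise, the path before $t_k$ lies in the other component. The part of $\Sigma$ beyond $\pi(t_{k+1})$ lies in the first component, and the part beyond $\pi(t_k)$ lies in the second. So the points $\pi(t_k)$ move monotonically along $\Sigma$. They accumulate at $p$, and hence converge to $p$.

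Any disc around a point $p'\in K$ meets, for all large $k$, both the path before $t_k$ and the path after $t_{k+1}$. It therefore meets $J_k$. Since $I_k$ shrinks to a point,
$$\operatorname{dist}(p',A_k)\to0\qquad\text{for every }p'\in K. \tag{10}$$

*Step 4: The limit cycle.* Take $s_m\to\infty$ such that $u^{s_m}$ and $\pi(s_m)$ converge. The limiting belief path $\tilde\pi$ is optimal and stays in $K$. Apply Steps 2 and 3 at a limit point $p$ of $\tilde\pi$. The path $\tilde\pi$ crosses the interior of $\Sigma$ at two dates $a<b$. Hence $\pi$ crosses $\Sigma$ near $s_m+a$ and near $s_m+b$ for all large $m$.

Along a subsequence, therefore, $t_{k+1}-t_k$ converges to some $P\in(0,\infty)$, and $u^{t_k}$ converges to a strategy that is optimal at $p$. Its belief returns to $p$ at date $P$. Its path over $[0,P]$ lies in $K$, and it contains $K$ by (10). By Lemma A1(b), repeating this stretch is optimal. The resulting periodic path is exactly $K$, and it is nonconstant by Theorem 1(b). □

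*Proof of Proposition 1.* For $\gamma\in[0,\lambda]$, the constant strategy $v_i=\gamma/\lambda_i$ has loss $(R+\gamma\theta)/(\delta+\gamma)$. It is optimal at no belief: for $\gamma=\lambda$ because $G>0$, and for $\gamma<\lambda$ because no tool is rented full time. By compactness, there is $\eta>0$ with
$$L(p)\le(1-\eta)\frac{R(p)+\gamma\theta}{\delta+\gamma}\qquad\text{for all }p\text{ and all }\gamma\in[0,\lambda].$$

Let $\gamma_T=\lambda x_k(T)/T$ for a slow tool $k$. By Lemma A2, $C_T=\gamma_T\theta+O(1/T)$ and $-T^{-1}\log D(T)=\delta+\gamma_T+O(1/T)$. By (7), $(R+C)/L=-\frac d{dt}\log(DL)$. Hence
$$\frac1T\int_0^T\frac{R+C}{R+\gamma_T\theta}\,dt\le\frac{1-\eta}{\delta+\gamma_T}\cdot\frac1T\int_0^T\frac{R+C}{L}\,dt=1-\eta+O(1/T).$$
Replace $\gamma_T\theta$ by $C_T$, at a cost of $O(1/T)$, and subtract 1. □

*Proof of Proposition 2.* With one slow tool, (6) determines $\pi^*$ independently of the prior, and $\pi^*$ has full support by Lemma A2. In the limit model, an optimal path from $\pi^*$ converges to $\pi^*$, so $\Psi$ is constant along it. By (9), $G=0$ at every date and $\sigma=0$ almost everywhere. By (8), the belief stays at $\pi^*$. So $\bar u$ is the only optimal strategy at $\pi^*$, up to null sets, and Lemma A1(a) gives $u^k\to\bar u$.

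Suppose that the variation on $[0,T]$ is bounded along a subsequence. By Helly's selection theorem, a further subsequence converges pointwise there, and its limit equals $\bar u$ almost everywhere. For large $k$, the fast tools are those of the limit model. By Theorem 1(b), $u^k(t)$ lies, for almost every $t$, in the closed set of vectors that have a zero coordinate or a fast coordinate equal to one. This set does not contain $\bar u$, a contradiction. □

*Proof of Theorem 3.* (a) Write $\rho_\omega=\rho$. Among constant strategies, let $v^*$ minimize $\max_\omega\ell_\omega(v)$, and let $\ell^*$ be the minimum. Then $L\le\ell^*$ everywhere, and
$$\min_v\max_p\Big[\rho+c\cdot v-\ell^*\Big(\delta+\sum_\omega p_\omega\Lambda_\omega\cdot v\Big)\Big]=0.$$
By the minimax theorem, some belief $p$ satisfies
$$\ell^*\Big(\delta+\sum_\omega p_\omega\Lambda_\omega\cdot v\Big)\le\rho+c\cdot v\qquad\text{for all }v\in[0,1]^n. \tag{11}$$

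For any such $p$, let $E_p(t)=\sum_\omega p_\omega\log(p_\omega/\pi_\omega(t))\ge0$. By (7) and (11),
$$\frac d{dt}\big(\log L+E_p\big)=-\frac{\rho+C}{L}+\delta+\sum_\omega p_\omega\Lambda_\omega\cdot u\le-\rho\Big(\frac1L-\frac1{\ell^*}\Big)\le0.$$
The function $\log L+E_p$ is bounded below. So $1/L-1/\ell^*$ is integrable and, being Lipschitz, tends to zero. Thus $L(\pi(t))\to\ell^*$, and $E_p(t)$ converges for every $p$ satisfying (11).

Now let $p$ be a limit point of the belief. Then $L(p)=\ell^*$, so $v^*$ is optimal at $p$, and $\ell_\omega(v^*)=\ell^*$ on the support of $p$. Applying (3) to $v^*$ at date 0 gives
$$\rho-\delta\ell^*\ge\ell^*\sum_\omega p_\omega\Lambda_\omega\cdot v-c\cdot v\qquad\text{for all }v,$$
which is (11). So $E_p(t)$ converges. Its limit is zero because $p$ is a limit point, and hence $\pi(t)\to p$. This belief maximizes $L$, so it minimizes $w$.

(b) Consider a set $S$ of $d\ge3$ states and disjoint sets of tools $F$ and $H$, with $H\ne\emptyset$. Form the following $|F|+2$ vectors in $\mathbb R^S$:
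$$\Lambda_{\cdot i}\ \ (i\in F),\qquad\sum_{i\in H}\Lambda_{\cdot i},\qquad\mathbf 1.$$
For almost every $\Lambda$, all entries are positive and, for every $(S,F,H)$, any $d$ or fewer of these vectors are linearly independent. Fix such a $\Lambda$.

Suppose that the belief converges to $p$, where $w(p)>0$ and the support $S$ of $p$ has $d\ge3$ elements. Lemma A1(c) gives a rest point $(p,v)$. Let $F$ and $H$ be its part-time and full-time tools. By Lemma 1, $H\neq\emptyset$. On $S$ we have, for some $\gamma$,
$$\sum_{i\in F}v_i\Lambda_{\cdot i}+\sum_{i\in H}\Lambda_{\cdot i}=\gamma\mathbf 1. \tag{12}$$
This is a linear dependence, so $|F|\ge d-1$. Let
$$M=\Big\{y\in\mathbb R^S:\ \sum_{\omega\in S} y_\omega\Lambda_{\omega i}=c_i\text{ for all }i\in F\Big\}.$$
By (4), the vector $y$ with $y_\omega=p_\omega(\rho_\omega+c\cdot v)/(\delta+\gamma)$ lies in $M$. By (5), so does a positive multiple $y'$ of $p$.

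If $|F|\ge d$, then $M$ has at most one point. So $y=y'$, and the prize is constant on $S$.

If $|F|=d-1$, then $M$ is a line, and (12) determines $(v,\gamma)$ from $(S,F,H)$. Moreover,
$$\rho_\omega=(\delta+\gamma)\frac{y_\omega}{y'_\omega}\sum_{\omega'\in S}y'_{\omega'}-c\cdot v\qquad(\omega\in S).$$
So $(\rho_\omega)_{\omega\in S}$ lies in the image, under a smooth map, of an open subset of the plane $M\times M$.

In both cases the prize vector lies in a null set, because $d\ge3$. There are finitely many triples $(S,F,H)$, which proves the claim. □

*Proof of Proposition 3.* First, the basic model has no rest point in the rotating case. Suppose that $(p,v)$ is one. Since $w(p)>0$, some $j$ has $\phi_j>0$, so $v_j=1$ and $p_j>0$. The definition of a rest point gives $\lambda_iv_i\ge\lambda_j$ for all $i$. Hence $v_i>0$, so $\phi_i\ge0$, and so $p_i>0$ for all $i$. It follows that $\lambda_iv_i=\lambda_j$ for all $i$, which forces $v=\bar u$. This contradicts $G>0$.

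Second, Lemma A1 also covers inconclusive news. Let $W_\Lambda$ be the maximal expected payoff in that model, extended from beliefs to nonnegative vectors by homogeneity. By dynamic programming at the first arrival (Davis, 1993), the plan followed until then maximizes $\int_0^\infty u\cdot g(q)\,dt$, where
$$g_i(q)=\sum_\omega q_\omega(\Lambda_{\omega i}h_i-c_i)+W_\Lambda\big((\Lambda_{\omega i}q_\omega)_{\omega}\big).$$
At $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, this is the function $g$ of the basic model.

To check continuity, run one policy under two matrices whose entries differ by at most $\varepsilon$. The histories can be coupled to agree until a random time whose hazard rate is at most $n\varepsilon$. The expected discount factor at that time is at most $n\varepsilon/\delta$, and expected continuation payoffs are bounded. So the payoffs in each state differ by $O(\varepsilon)$, uniformly over policies. Since $W_\Lambda(q)$ is the supremum of their $q$-weighted sums, it is jointly continuous in $(\Lambda,q)$.

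Finally, suppose that the proposition fails in either version. By Lemma A1(c), there are matrices $\Lambda^k\to\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with rest points $(p^k,v^k)$. Pass to a subsequence converging to $(p,v)$. By Lemma A1(a), $v$ is optimal at $p$ in the basic model. Each state in the support of $p$ lies in the support of $p^k$ for large $k$, so in the limit it minimizes $\Lambda_\omega\cdot v$. Thus $(p,v)$ is a rest point of the basic model, a contradiction. □
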